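\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemme}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Fh}{\mathbb{F}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\obs}{\mathfrak{a}}
\newcommand{\croc}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title{Rigidity of Belief Propagation\\ among Bounded Transport Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief Propagation is a transport equation $\dot u = \partial \Phi(u)$
whose equilibria are critical points of a free energy.
We ask which other fluxes have this property.
On a factor graph, let messages range over arbitrary finite-dimensional vector spaces,
let each be a bounded smooth function of the fields that its factor receives from the other variables,
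and let beliefs respond smoothly to fields, with positive susceptibility.
We prove that if equilibria are variational on every isolated variable and every isolated factor,
then from its first iterate on the algorithm is, in suitable affine coordinates,
the sum-product algorithm of a positive graphical model with finitely many states.
No probability space and no entropy are assumed.
Under the same assumptions, a variable whose beliefs fill the density matrices of a quantum spin
cannot interact with the others.
\end{abstract}

\section*{Introduction}

Yedidia, Freeman and Weiss showed that the fixed points of Pearl's Belief Propagation
are the critical points of Bethe free energy \cite{Pearl,YFW}.
Peltre explained this correspondence by splitting the algorithm in two \cite{Peltre-19}.
A conservation law $\dot u = \partial\Phi$ keeps the potentials in one homology class,
and a constitutive law computes the flux $\Phi$ from a functor called effective energy.
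The first makes sense with coefficients in any vector spaces,
and only the second involves exponentials and sums over configurations.
One may therefore expect other constitutive laws to give other algorithms,
each with its own Bethe approximation.
We show that, for bounded message rules, this does not happen.

Consider variables $i, j, \dots$ and factors $\alpha$, which are sets of variables.
Give each variable a finite-dimensional vector space,
containing an external field $h_i$ and the messages $\varphi_{\alpha i}$ that it receives.
A general message-passing algorithm with additive messages reads:
\[ \varphi_{\alpha i} \leftarrow g_{\alpha i}\big( (x_{j\alpha})_{j \in \alpha \setminus i} \big)
\qquad \text{where} \qquad
x_{j\alpha} = h_j + \sum_{\alpha' \neq \alpha} \varphi_{\alpha' j} \]
and it returns beliefs $p_i = \rho_i( h_i + \sum_\alpha \varphi_{\alpha i})$ in the dual spaces.
The message sent to $i$ ignores the field sent by $i$, which we call the cavity property.
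We assume that the maps $g_{\alpha i}$ and $\rho_i$ are smooth and everywhere defined,
that $g_{\alpha i}$ is bounded, as it is in a finite model without hard constraints,
and that $\rho_i$ has a positive derivative.

Suppose that the fixed points derive from some variational principle,
in which the fields enter through the term $\sum_i \croc{p_i}{h_i}$.
No work can then be extracted by driving the system around a loop of fixed points:
\[ \oint \; \sum_i \croc{p_i}{dh_i} = 0 \]
We call the algorithm reversible if this holds on each isolated variable and each isolated factor.
Our main result, theorem \ref{thm:main}, constructs from any such algorithm
finite sets $E_i$ and positive factors $f_\alpha$ for which the update is the sum-product rule.
It is a converse to the theorem of Yedidia {\it et al.}
in which the configurations themselves are part of the conclusion.
It follows that, within this class, there is no non-trivial algorithm whose beliefs fill
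the states of a quantum spin, or the ball of magnetisations of a classical vector spin.

The proof rests on the functional equation:
\[ F\big(x + g(y)\big) = G\big(y + k(x)\big) \]
with four unknown functions, of which $F$ and $G$ are convex.
When $F$ and $G$ are log-Laplace transforms, it describes two random variables
whose conditional Laplace transforms are exponential-affine in both directions.
This is the closest earlier work we know:
Darolles, Gouri\'eroux and Jasiak treated the symmetric scalar case,
that of reversible compound autoregressive processes \cite{DGJ},
and Lu and Sun solved related compatibility problems for count variables \cite{LS}.
Here the dimensions and the rank of $g$ are arbitrary, and no measure is given.

Other characterisations of exponential averages and of Shannon entropy start from a given product of
state spaces. This is the case for separability and bisymmetry theorems \cite{Gorman,AM},
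for law-invariant spatial risk measures \cite{Follmer} and for information cohomology \cite{BB}.
They use an identity valid for all joint observables or all joint laws,
whereas the transport equation on a graph only ever sees one interaction on each edge.
In the opposite direction, Peltre has studied other fluxes with the same equilibria \cite{Peltre-23},
and Sergeant-Perthuis has built variational message-passing schemes
for general functors and local losses \cite{SP}.
The cavity property is not required there.

Section 1 deals with the bounded solutions of the functional equation.
Section 2 derives the rigidity of Belief Propagation on factor graphs.
It ends with the analogous statement for a class of decompositions into larger regions,
where we take the configuration spaces as given and the argument is much shorter.

\section{Free Energies and Couplings}

\subsection{Classical Observables}

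\subsubsection{Free Energies.}

A space of observables is a finite-dimensional real vector space $V$
with a distinguished non-zero vector $1$.
Its multiples are called constants, and we write $\bar V = V / \R$.
A free energy on $V$ is a smooth function $F : V \to \R$ such that $F(x + c) = F(x) + c$
for every constant $c$, and whose hessian is positive definite\footnote{
    Our signs are opposite to those of \cite{Peltre-19}: Gibbs weights read $\e^{U}$
    and free energies are convex. The transport equation keeps its form under this change.
} on $\bar V$.
The usual example is $F(x) = \ln \sum_a \e^{x(a)}$ on $\R^E$, for a finite set $E$.
Brackets $[\,\cdot\,]$ denote the normalisation of a measure.

\subsubsection{Events.}

Let $W$ be a smooth function on a vector space.
We call a vector $\chi$ an event of $W$ at temperature $T > 0$
if there are positive functions $A$ and $B$ such that, for all $x$ and all $t \in \R$:
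\begin{equation} \label{eq:event}
\e^{W(x + t\chi)/T} = A(x) + B(x) \, \e^{t/T}
\end{equation}
In the usual example, the indicator of any non-empty proper subset of $E$ is an event at temperature $1$.

\begin{lemme} \label{lem:events}
Let $(\chi_j)_{j \in J}$ be a finite family of events of $W$, at temperatures $T_j$.
For every $x$ there is a unique probability $\pi^x$ on $\{0,1\}^J$
under which the blocks $J_T = \{ j \mid T_j = T \}$ are independent, and such that:
\begin{equation} \label{eq:gen}
W\Big(x + \sum_j t_j \chi_j\Big) - W(x) =
\sum_T T \ln \sum_a \pi^x(a) \exp\Big( \sum_{j \in J_T} \frac{t_j a_j}{T} \Big)
\end{equation}
It depends smoothly on $x$, and subfamilies give its marginals.
Adding $\sum_j t_j \chi_j$ to $x$ replaces $\pi^x$ with $[\pi^x \exp(\sum_j t_j a_j / T_j)]$.
\end{lemme}

\begin{proof}
Let $\chi, \chi'$ be events at temperatures $T, T'$.
Put $p = \partial_\chi W$, $p' = \partial_{\chi'} W$ and $\kappa = \partial_\chi \partial_{\chi'} W$.
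By (\ref{eq:event}) we have $T \partial_\chi p = p(1-p)$,
hence $T \partial_\chi \kappa = (1 - 2p)\kappa$, and similarly for $\chi'$. Therefore:
\[ \partial_{\chi'} \partial_\chi \kappa =
- \frac{2\kappa^2}{T} + \frac{(1-2p)(1-2p')\kappa}{TT'} \]
The left-hand side is symmetric in $\chi$ and $\chi'$, so $\kappa = 0$ if $T \neq T'$.
The left-hand side of (\ref{eq:gen}) thus splits as a sum over the blocks.

For a single block, $\exp\big( (W(x + \sum t_j\chi_j) - W(x))/T \big)$
is affine in each $z_j = \e^{t_j/T}$.
It is therefore a multi-affine polynomial in $z$, with coefficients smooth in $x$.
They add up to $1$, and they are non-negative, as one sees by sending each $z_j$ to $0$ or $\infty$.
They define the marginal of $\pi^x$ on this block.
The remaining claims follow from uniqueness.
\end{proof}

\subsubsection{Hidden Configurations.}

Given a free energy $F$ on $V$, we denote by $V^\cl$ the span of the constants and of all the events of $F$.
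We call its elements classical observables.

Choose events $(\chi_j)$ forming a basis of $\bar V^\cl$, and let $E$ be the support of $\pi^x$.
This set does not depend on $x$.
Indeed, by (\ref{eq:gen}) the slope of $F$ at infinity in the direction $\sum t_j \chi_j$
is $\max_{a \in E} \sum t_j a_j$.
The slope at infinity of a finite convex function does not depend on the base point
\cite[theorem 8.5]{Rock}, and a set of vertices of the cube is determined by its convex hull.
We call $E$ the set of hidden configurations. It is a point when $F$ has no event.

For $v = c + \sum t_j \chi_j$ in $V^\cl$ and $a \in E$, we write:
\[ v(a) = c + \sum_j t_j a_j \qquad \text{and} \qquad \iota(v)(a) = \sum_j \frac{t_j a_j}{T_j} \]
Lemma \ref{lem:events}, and the derivative of (\ref{eq:gen}) with respect to $x$, give:
\begin{equation} \label{eq:tilt}
\pi^{x + v} = \big[ \pi^x \, \e^{\iota(v)} \big]
\qquad \text{and} \qquad
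dF(x + v) = \sum_{a \in E} \pi^{x+v}(a) \, \omega^x_a
\end{equation}
Here $\omega^x_a = dF(x) + \sum_T T \, d_x \ln \pi^x_T(a)$ does not depend on $v$,
and $\pi^x_T$ is the marginal on $J_T$.
If $\iota(v)$ is constant on $E$, then $dF$ is constant along $v$ and $v$ is a constant.
Hence $\iota$ embeds $\bar V^\cl$ linearly in $\R^E / \R$.

Finally, put $w_a = \sum_j (2a_j - 1)\chi_j$. The function $\iota(w_a)$ is maximal only at $a$,
so that for $v \in V^\cl$ and $s \to +\infty$:
\begin{equation} \label{eq:freeze}
\pi^{x + s w_a} \to \delta_a
\qquad \text{and} \qquad
F(x + s w_a + v) - F(x + s w_a) \to v(a)
\end{equation}

\subsection{Behaviour at Infinity}

\subsubsection{Faces.}

Let $F$ be a free energy on $V$ and let $L \subseteq V$ be a subspace containing $1$.
We call state space of $L$ the closed convex hull $C \subseteq L^*$
of the forms $dF(x)|_L$, for $x \in V$.
By strict convexity, an element of $L$ which is constant on $C$ is a constant.
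When $C$ is compact, we write $C^w$ for the face on which $w \in L$ is maximal.

\begin{lemme} \label{lem:faces}
Suppose $C$ compact, and let $w_n = nw + o(n)$ be a sequence in $L$.
For every $x \in V$, the cluster points of $dF(x + w_n)|_L$ lie in $C^w$.
If $v \in L$ has the constant value $c$ on $C^w$, then:
\[ F(x + w_n + v) - F(x + w_n) \to c \]
\end{lemme}

\begin{proof}
The slope $\ell = \lim F(x + nw)/n$ does not depend on $x$ and is at least $\croc{dF(x)}{w}$,
so that $\ell \geq \max_C w$. As $F$ is convex, and Lipschitz along $L$:
\[ \croc{dF(x + w_n)}{w_n / n} \geq \frac{F(x + w_n) - F(x)}{n} \longrightarrow \ell \]
This proves the first claim. Apply it to $x + sv$ and integrate over $s \in [0,1]$ for the second.
\end{proof}

\subsubsection{Translates.}

The next lemma is the source of finiteness in this note.
Its proof uses the curve selection lemma \cite{Loj}:
if $0$ is in the closure of a semi-analytic set $S \subseteq \R^d$,
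there is an analytic arc $\xi : (-1,1) \to \R^d$ with $\xi(0) = 0$ and $\xi(t) \in S$ for $t > 0$.

\begin{lemme} \label{lem:translates}
Let $f$ be a smooth, Lipschitz and strictly convex function on $\R^d$.
A vector space of functions of dimension $N$ contains at most $N^d$ translates of $f$.
\end{lemme}

\begin{proof}
Let $M \subseteq \R^d$ be a non-empty finite set such that the functions $f(\cdot + m)$, $m \in M$,
lie in that space. Let $\mathcal Z$ be the set of those $\xi \in \R^d$ such that, for real coefficients $c_m$:
\[ \sum_{m \in M} c_m \, f(\cdot + m) = 0 \quad \Longrightarrow \quad
\sum_{m \in M} c_m \, \e^{\mathrm i \xi \cdot m} = 0 \]
It is defined by finitely many analytic equations,
and it contains the support of the tempered distribution $\hat f$.

Fix $u \neq 0$. We claim that $0$ is in the closure of $S = \{ \xi \in \mathcal Z \mid \xi \cdot u \neq 0 \}$.
Otherwise, choose a non-zero Schwartz function $\vartheta \geq 0$
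whose Fourier transform has compact support disjoint from $S$.
The Fourier transform of $\vartheta * \partial_u f$ then has compact support in $u^\perp$,
so it is killed by a power of $\xi \cdot u$.
Hence $\vartheta * \partial_u f$ is polynomial along the lines of direction $u$.
This is impossible, since it is bounded and strictly increasing along them.

Select an arc $\xi$ from $0$ into $S$. The function $\xi(t) \cdot u$ is not constant.
On $(0,1)$, the analytic functions $y_m(t) = \e^{\mathrm i \xi(t) \cdot m}$
span a complex space of dimension $n \leq N$.
Choose $t$ where neither $\xi'(t) \cdot u$ nor the wronskian of a basis vanishes.
At this point $y_m^{(n)}$ is a linear combination of $y_m, \dots, y_m^{(n-1)}$,
with coefficients independent of $m$.
Dividing by $y_m(t)$, we find that $(\xi'(t) \cdot m)^n$ agrees on $M$
with a polynomial in $m$ of degree less than $n$.

Since $u$ is arbitrary, the vectors $\xi'(t)$ obtained in this way span $\R^d$.
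They provide linear coordinates $z_1, \dots, z_d$ and integers $n_j \leq N$
such that $z_j^{n_j}$ agrees on $M$ with a polynomial of lower total degree.
Every function on $M$ is polynomial, and is therefore a combination of the monomials
of degree less than $n_j$ in each $z_j$. Hence $|M| \leq N^d$.
\end{proof}

\subsubsection{A Criterion for Events.}

Events will be produced by the following equation.

\begin{lemme} \label{lem:logistic}
Suppose that the state space $C$ of $L$ is a polytope.
Let $m \in L$, let $\gamma : \R \to L$ be any map,
and let $\psi : \R \to \R$ be convex with $\psi(0) = 0$ and $\psi(t) \geq t/2$.
If for all $x \in V$ and $t \in \R$:
\begin{equation} \label{eq:edge}
F\big(x + \gamma(t)\big) = F(x) + \psi\big( t + F(x + m) - F(x) \big)
\end{equation}
then $m$ is classical.
\end{lemme}

\begin{proof}
We may assume that $m$ is not a constant.
We identify the elements of $L$ with functions on the vertices of $C$.
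Taking $x = nw$, where $C^w$ is a vertex, lemma \ref{lem:faces} shows that
$\gamma(t) = \psi(t + m)$ as such a function.

Let us first determine $\psi$. Put $\sigma(x) = F(x+m) - F(x)$.
As $\partial_m \sigma > 0$, equation (\ref{eq:edge}) with $t$ fixed shows that $\psi$ is smooth
near $t + \sigma(0)$. So $\psi$ is smooth everywhere, and $\psi'(0) = 1/2$.
Now expand $F(x + \gamma(s) + \gamma(t))$ by using (\ref{eq:edge}) twice.
After shifting $s$ and $t$ by $\sigma(x)$, we find that:
\[ \psi(s) + \psi\big( t + \psi(s + \epsilon) - \psi(s) \big)
\qquad \text{where} \qquad \epsilon = \sigma(x + m) - \sigma(x) > 0 \]
is symmetric in $s$ and $t$.
The sequence $\sigma(nm)$ is increasing and bounded, so $\epsilon$ takes arbitrarily small values.
The Taylor coefficient of $\epsilon^2$ is therefore symmetric as well\footnote{
    A symmetry of this kind also leads to quadratic variance functions,
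    in the sense of Morris \cite{Morris}, in the scalar analysis of \cite{DGJ}.
}, which means:
\[ \psi''(t) \, \psi'(s) \big(1 - \psi'(s)\big) = \psi''(s) \, \psi'(t) \big(1 - \psi'(t)\big) \]
For $s = 0$ this is $\psi'' = 4\psi''(0) \, \psi'(1 - \psi')$.
If $\psi''(0) = 0$, then $\psi(t) = t/2$ and $\gamma(0) = m/2$,
and (\ref{eq:edge}) contradicts the strict convexity of $F$ along $m$.
Hence there is $T > 0$ such that:
\[ \psi(t) = T \ln \frac{1 + \e^{t/T}}{2} \]

Let $\lambda_1, \dots, \lambda_r$ be the distinct values of $\e^{m/T}$ on the vertices, with $r \geq 2$,
and let $\chi_1, \dots, \chi_r$ be the indicators of its level sets.
Since $L$ contains every $\gamma(t)$, it contains $\sum_j \ln(1 + \theta\lambda_j) \chi_j$ for every $\theta > 0$.
The functions $\theta \mapsto \ln(1 + \theta \lambda_j)$ are linearly independent,
so each $\chi_j$ lies in $L$.

Fix $x$, and define on the positive orthant of $\R^r$:
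\[ Z(z) = \exp\bigg( \frac 1 T \, F\Big( x + T \sum_j \ln(z_j) \, \chi_j \Big) \bigg) \]
This function is homogeneous of degree one. With componentwise products, (\ref{eq:edge}) reads
$Z( (1 + \theta\lambda) z ) = Z(z) + \theta Z(\lambda z)$. Iterating, we get:
\[ Z\big( Q(\lambda) \, z \big) = \sum_{l < r} Q_l \, Z(\lambda^l z) \]
for every polynomial $Q(Y) = \sum_l Q_l Y^l = c \prod_{l = 1}^{r-1} (1 + \theta_l Y)$
with $c$ and the $\theta_l$ positive.
Those with distinct roots form an open set among the polynomials of degree less than $r$,
a space that $Q \mapsto Q(\lambda)$ identifies with $\R^r$.
So $Z$ is linear near $Q(\lambda) z$, which is an arbitrary point of the orthant.

Thus $Z$ is a linear form with non-negative coefficients, and each $\chi_j$ satisfies (\ref{eq:event}).
Neither $A$ nor $B$ can vanish, as $F$ is strictly convex along $\chi_j$.
Hence $m = T \sum_j \ln(\lambda_j) \chi_j$ is a combination of events.
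\end{proof}

\subsection{Couplings}

\subsubsection{Limit Messages.}

Let $F$ and $G$ be free energies on $V$ and $V'$.
A coupling is a pair of maps $g : V' \to V$ and $k : V \to V'$ such that for all $x$ and $y$:
\begin{equation} \label{eq:coupling}
F\big(x + g(y)\big) = G\big(y + k(x)\big)
\end{equation}
It is bounded if $g$ and $k$ have bounded images in $\bar V$ and $\bar V'$.

We fix a bounded coupling for the rest of this section.
Replacing $F$ and $g$ with $F(\cdot + g(0))$ and $g - g(0)$ preserves both
(\ref{eq:coupling}) and the events.
We may thus assume $g(0) = 0$, and likewise $k(0) = 0$.
Let $L \subseteq V$ be spanned by $1$ and the values of $g$,
let $L' \subseteq V'$ be spanned by $1$ and the values of $k$,
and let $C$ and $C'$ be their state spaces.

We shall use twice the following remark:
a sequence which is bounded modulo constants, and on which a free energy is bounded, is bounded.

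\begin{prop} \label{prop:polytope}
The state spaces $C$ and $C'$ are polytopes.
For each vertex $\eta$ of $C$ there is $m_\eta \in L'$ such that for all $y \in V'$:
\begin{equation} \label{eq:limit}
\croc{\eta}{g(y)} = G(y + m_\eta)
\end{equation}
\end{prop}

\begin{proof}
For $v = g(y)$, the difference $F(x + v) - F(x) = G(y + k(x)) - G(k(x))$ is a bounded function of $x$.
By convexity, so is $\croc{dF(x)}{v}$. Hence $C$ is compact, and so is $C'$ by symmetry.

Let $\eta$ be an exposed point of $C$, say $C^w = \{\eta\}$. With $k_n = k(nw) - F(nw)$, we have:
\[ F\big(nw + g(y)\big) - F(nw) = G(y + k_n) \]
In particular $G(k_n) = 0$, so $(k_n)$ has a cluster point $m_\eta \in L'$,
and lemma \ref{lem:faces} gives (\ref{eq:limit}).
If $m_\eta - m_{\eta'}$ is a constant, it is zero since $G$ vanishes on both,
and (\ref{eq:limit}) then shows that $\eta = \eta'$ on $L$.

The left-hand side of (\ref{eq:limit}) is linear in $\eta$.
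The translates $G(\cdot + m_\eta)$ and the constant functions thus span a space of finite dimension.
Lemma \ref{lem:translates} applies to the restriction of $G$ to a supplement of the constants in $L'$,
and shows that $C$ has finitely many exposed points.
A compact convex set is the closed convex hull of its exposed points
\cite[theorem 18.7]{Rock}, so $C$ is a polytope. The same holds for $C'$.
\end{proof}

\subsubsection{Periods.}

We now compose the coupling with itself and follow it to infinity along an edge of $C$.

\begin{prop} \label{prop:period}
For every edge $[\eta_0, \eta_1]$ of $C$ and every $y \in V'$, the observable
$g(y + m_{\eta_1}) - g(y + m_{\eta_0})$ is classical.
\end{prop}

\begin{proof}
Put $\phi(x) = g(y + k(x))$, and $b_j = g(y + m_{\eta_j})$ for $j = 0, 1$. Then:
\begin{equation} \label{eq:self}
F\big(x + \phi(x')\big) = F\big(x' + \phi(x)\big)
\qquad \text{and} \qquad
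\croc{\eta_j}{\phi(x)} = F(x + b_j)
\end{equation}
Indeed, by (\ref{eq:coupling}) and (\ref{eq:limit}),
both sides of the first equation are $G(y + k(x) + k(x'))$,
and both sides of the second are $G(y + k(x) + m_{\eta_j})$.

Choose $w$ and $v$ in $L$ with $C^w = [\eta_0, \eta_1]$ and $\croc{\eta_j}{v} = j$.
For small $\epsilon > 0$, the faces $C^{w - \epsilon v}$ and $C^{w + \epsilon v}$ are $\eta_0$ and $\eta_1$.
By lemma \ref{lem:faces}, the values of the increasing function $t \mapsto \croc{dF(nw + tv)}{v}$
at $-\epsilon n$ and $\epsilon n$ tend to $0$ and $1$.
For large $n$, it therefore takes the value $1/2$ at some $t_n = o(n)$. Put $w_n = nw + t_n v$.

The convex functions $t \mapsto F(w_n + tv) - F(w_n)$ are uniformly Lipschitz.
Along a subsequence they converge to a convex function $\psi$, with $\psi(0) = 0$ and $\psi(t) \geq t/2$.
For $z \in L$, the observable $z - \croc{\eta_1 - \eta_0}{z} \, v$
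has the constant value $\croc{\eta_0}{z}$ on the edge, so lemma \ref{lem:faces} gives:
\[ F(w_n + z) - F(w_n) \longrightarrow \croc{\eta_0}{z} + \psi\big( \croc{\eta_1 - \eta_0}{z} \big) \]
Take $z = tv + \phi(x)$ and use (\ref{eq:self}) with $x' = w_n + tv$. For every $x$ we obtain:
\[ F\big( x + \phi(w_n + tv) - F(w_n) \big) \longrightarrow
F(x + b_0) + \psi\big( t + F(x + b_1) - F(x + b_0) \big) \]
For each $t$, the sequence $\phi(w_n + tv) - F(w_n)$ is therefore bounded in $L$.
Write one of its cluster points as $b_0 + \gamma(t)$.
After a translation of $x$ by $b_0$, we obtain (\ref{eq:edge}) with $m = b_1 - b_0$,
and lemma \ref{lem:logistic} applies.
\end{proof}

\begin{thm} \label{thm:coupling}
In a bounded coupling, $g(y) - g(0)$ is classical for every $y$.
\end{thm}

\begin{proof}
Let $\Gamma \subseteq L'$ be the group generated by the differences $m_\eta - m_{\eta'}$,
for $\eta$ and $\eta'$ vertices of $C$.
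The graph of a polytope is connected, so by proposition \ref{prop:period}
the class of $g$ in $V / V^\cl$ is $\Gamma$-periodic.

A lattice $\mathbb Z^N$ is not covered by finitely many hyperplanes.
We may thus choose $w \in \Gamma$ which separates every pair of vertices of $C'$
that some element of $\Gamma$ separates.
All elements of $\Gamma$ are then constant on the face of $C'$ where $w$ is maximal.
By (\ref{eq:limit}) and lemma \ref{lem:faces}, the sequence:
\[ \croc{\eta - \eta'}{g(y + nw)} = G(y + nw + m_\eta) - G(y + nw + m_{\eta'}) \]
has a limit which does not depend on $y$.
The forms $\eta - \eta'$ span the dual of $\bar L$, so $g(y + nw) - g(nw)$ tends to $0$ in $\bar L$.
Its class in $V / V^\cl$ is that of $g(y) - g(0)$ for every $n$, and this class must vanish.
\end{proof}

\section{Transport Equations}

\subsection{Reversible Laws}

\subsubsection{Constitutive Laws.}

Let $\Omega$ be a finite set of variables.
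We first take $X$ to be a factor graph: it consists of the singletons $i$
and of factors $\alpha \subseteq \Omega$ with $|\alpha| \geq 2$,
with an arrow $\alpha \to i$ whenever $i \in \alpha$.
Give each variable a space of observables $V_i$, and put $V_\alpha = \bigoplus_{i \in \alpha} V_i$.
A law on $X$ consists of:
\begin{itemize}
\item smooth maps $\rho_i : \bar V_i \to V_i^*$ with $\croc{\rho_i}{1} = 1$,
of positive susceptibility: $\croc{\partial_v \rho_i}{v} > 0$ for every non-constant $v$,
\item smooth maps $g_{\alpha i} : \bigoplus_{j \in \alpha \setminus i} \bar V_j \to \bar V_i$.
\end{itemize}
We view $g_{\alpha i}$ as a function of $x \in V_\alpha$ which does not depend on $x_i$,
and define the effective energy by:
\[ \Fh^{i\alpha}(x) = x_i + g_{\alpha i}(x) \]
The cavity property is its additivity along $V_i$.
The law is bounded if every $g_{\alpha i}$ has a bounded image.

Given fields $h_i \in V_i$ and a flux $\varphi_{\alpha i} \in \bar V_i$,
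the potentials $u = h + \partial \varphi$ are
$u_i = h_i + \sum_{\alpha \ni i} \varphi_{\alpha i}$ and $u_\alpha = - \sum_{i \in \alpha} \varphi_{\alpha i}$.
The local hamiltonians are, modulo constants:
\[ U_i = u_i \qquad \text{and} \qquad U_\alpha = (U_i - \varphi_{\alpha i})_{i \in \alpha} \]
As in \cite{Peltre-19}, the transport equation $\dot u = \partial \Phi(u)$ is induced by:
\begin{equation} \label{eq:transport}
\dot \varphi_{\alpha i} = \Phi_{\alpha i} = \Fh^{i\alpha}(U_\alpha) - U_i
= g_{\alpha i}(U_\alpha) - \varphi_{\alpha i}
\end{equation}
Its Euler scheme of step one is the algorithm of the introduction.
An equilibrium is a pair $(h, \varphi)$ where $\Phi = 0$.

Belief Propagation is the case where $V_i = \R^{E_i}$, $\rho_i(x) = [\e^x]$ and:
\[ g_{\alpha i}(x) = \ln \Sigma^{i\alpha} \Big( f_\alpha \prod_{j \in \alpha \setminus i} \e^{x_j} \Big) \]
Here $f_\alpha$ is a positive function on $E_\alpha = \prod_{j \in \alpha} E_j$,
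and $\Sigma^{\beta\alpha}$ denotes the sum over the variables in $\alpha \setminus \beta$.
This law is bounded, since the oscillation of $g_{\alpha i}(x)$ is at most that of $\ln f_\alpha$.

A law may be translated by a fixed flux $\varphi^0$.
One replaces $\varphi$ with $\varphi - \varphi^0$, $h_i$ with $h_i + \sum_\alpha \varphi^0_{\alpha i}$,
and $g_{\alpha i}(x)$ with $g_{\alpha i}(x - \varphi^0_\alpha) - \varphi^0_{\alpha i}$.
This change of origin preserves (\ref{eq:transport}) and the beliefs $p_i = \rho_i(U_i)$.

\subsubsection{Reversibility.}

A law on $X$ restricts to every subsystem, obtained by keeping some of the variables
and some of the factors that they contain.
We say that it does no work on a subsystem if:
\[ \oint \; \sum_i \croc{p_i}{dh_i} = 0 \]
along every smooth loop of equilibria of this subsystem.

This is necessary for any variational principle.
Suppose that each equilibrium smoothly determines a critical point $z$ of a functional
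$\mathcal S(z) + \sum_i \croc{p_i(z)}{h_i}$, smooth on some manifold, and that the $p_i(z)$ are its beliefs.
The integrand above is then the differential of the critical value.

We call a law reversible if it satisfies the equivalent conditions below.
The second one says that effective energy extends to a functor once the empty region is added to $X$.

\begin{prop} \label{prop:reversible}
The following are equivalent:
\begin{enumerate}
\item the law does no work on each isolated variable and each isolated factor,
\item there are free energies $F_i$ with $dF_i = \rho_i$, smooth functions $F_\alpha$ on $V_\alpha$,
and lifts $g_{\alpha i} : \bigoplus_{j \in \alpha \setminus i} V_j \to V_i$ such that for all $i \in \alpha$:
\begin{equation} \label{eq:functor}
F_\alpha(x) = F_i\big( x_i + g_{\alpha i}(x) \big)
\end{equation}
\item the law does no work on any subsystem, including $X$.
\end{enumerate}
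\end{prop}

\begin{proof}
Assume 1. On an isolated variable $U_i = h_i$, so $\rho_i$ is exact, and its primitive $F_i$ is a free energy.
On an isolated factor $U_\alpha = h$, and each $h$ has the unique equilibrium
$\varphi_{\alpha i} = g_{\alpha i}(h)$.
So the form $\sum_i \croc{\rho_i(h_i + g_{\alpha i}(h))}{dh_i}$ has a primitive $F_\alpha$.
For any smooth lift of $g_{\alpha i}$, the difference of the two sides of (\ref{eq:functor})
does not depend on $x_i$. Adding it to the lift gives 2.

Assume 2, and lift fluxes to the $V_i$ by linear sections.
On a given subsystem, let $1 - c_i$ be the number of factors containing $i$, and put:
\[ \check F = \sum_\alpha F_\alpha(U_\alpha) + \sum_i c_i F_i(U_i) \]
At an equilibrium, the derivative of $F_\alpha$ along $V_i$ is $p_i$ by (\ref{eq:functor}).
Moreover $\sum_{\alpha \ni i} (U_i - \varphi_{\alpha i}) + c_i U_i = h_i$.
Hence $d \check F = \sum_i \croc{p_i}{dh_i}$ along any path of equilibria.
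This proves 3, which contains 1.
\end{proof}

\subsection{Rigidity of Belief Propagation}

\subsubsection{The Sum-Product Rule.}

Given a reversible law, we denote by $E_i$, $\pi_i$ and $\iota_i$
the objects attached to $F_i$ in section 1.1.
They only depend on $\rho_i$ and on the choice of a basis of events.

\begin{thm} \label{thm:main}
Let a law on a factor graph be bounded and reversible.
After a translation, every $g_{\alpha i}$ takes its values in $\bar V_i^\cl$,
and there are strictly positive functions $f_\alpha$ on the finite sets $E_\alpha$
such that for all $i \in \alpha$ and $x \in V_\alpha$:
\[ \iota_i\big( g_{\alpha i}(x) \big) \simeq
\ln \Sigma^{i\alpha} \Big( f_\alpha \prod_{j \in \alpha \setminus i} \pi_j^{x_j} \Big) \mod \R \]
\end{thm}

\begin{proof}
Fix all the components of $x$ except $x_i$ and $x_j$.
By (\ref{eq:functor}), the maps $g_{\alpha i}$ and $g_{\alpha j}$ form a bounded coupling of $F_i$ and $F_j$.
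Changing one component at a time, theorem \ref{thm:coupling} shows that
$g_{\alpha i}(x) - g_{\alpha i}(0)$ is always classical.
We translate by $\varphi^0_{\alpha i} = g_{\alpha i}(0)$, which preserves boundedness and reversibility.

By (\ref{eq:functor}) again, an event of $F_i$ is an event of $F_\alpha$ at the same temperature.
Apply lemma \ref{lem:events} to $F_\alpha$ and to the union of the bases chosen for the $i \in \alpha$.
This gives a probability $\pi_\alpha^x$, whose marginal on the events of $i$ is:
\begin{equation} \label{eq:marginal}
\pi_i^{x_i + g_{\alpha i}(x)} = \big[ \pi_i^{x_i} \, \e^{\iota_i(g_{\alpha i}(x))} \big]
\end{equation}
In particular $\pi^x_\alpha$ is supported in $E_\alpha$.
Given $a \in E_\alpha$, add $s \sum_i w_{a_i}$ to $x$. This does not change the support.
As the law is bounded, each marginal (\ref{eq:marginal}) tends to $\delta_{a_i}$ when $s \to +\infty$,
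so the mass of $a$ tends to $1$. Hence $\pi_\alpha^x$ is strictly positive on $E_\alpha$.

We claim that the conditional law $\pi^x_\alpha(\,\cdot \mid a_i)$ does not depend on $x_i$.
Let $v$ be a combination of the events of the variables $j \neq i$.
By (\ref{eq:functor}) and (\ref{eq:freeze}):
\[ F_\alpha(x + s w_{a_i} + v) - F_\alpha(x + s w_{a_i}) \longrightarrow
\big( g_{\alpha i}(x + v) - g_{\alpha i}(x) \big)(a_i) \]
and the limit does not depend on $x_i$.
On the other hand, $\pi_\alpha^{x + s w_{a_i}}$ tends to $\pi_\alpha^x(\,\cdot \mid a_i)$,
so the limit is the right-hand side of (\ref{eq:gen}) for this conditional law.
Its temperature blocks are still independent, so this function of $v$ determines it.
The claim follows.

Together with (\ref{eq:marginal}), the claim shows that the function
$\pi_\alpha^x / \prod_{j \in \alpha} \pi_j^{x_j}$ on $E_\alpha$
depends on $x_i$ only through a scalar factor.
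This holds for every $i \in \alpha$, so there is a fixed positive function $f_\alpha$ such that:
\[ \pi_\alpha^x = \Big[ f_\alpha \prod_{j \in \alpha} \pi_j^{x_j} \Big] \]
Comparing its marginals with (\ref{eq:marginal}) gives the theorem.
\end{proof}

\begin{corollary} \label{cor:dynamics}
Take a bounded reversible law, translated as above, and fix the fields $h$.
The space of classical fluxes is invariant and contains all equilibria.
The flow approaches it at rate $\e^{-t}$, and the algorithm reaches it in one step.
On this space, the messages $m_{\alpha i} = \e^{\iota_i(\varphi_{\alpha i})}$
follow normalised Belief Propagation, in continuous or discrete time, for the graphical model:
\[ \Big[ \prod_\alpha f_\alpha \, \prod_i \pi_i^{h_i} \Big] \]
If $q_i$ are the beliefs of the latter algorithm, then $p_i = \sum_{a \in E_i} q_i(a) \, \omega_a^{h_i}$.
\end{corollary}

\begin{proof}
Modulo classical fluxes, (\ref{eq:transport}) reads $\dot\varphi = -\varphi$.
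If $\varphi$ is classical and $x = U_\alpha$, then (\ref{eq:tilt}) gives
$\pi_j^{x_j} = [\pi_j^{h_j} \prod_{\alpha' \neq \alpha} m_{\alpha' j}]$,
and the formula of theorem \ref{thm:main} is the sum-product rule.
In the same way $\pi_i^{U_i} = q_i$, and (\ref{eq:tilt}) gives $p_i = dF_i(U_i)$.
\end{proof}

On a tree, a bounded reversible law therefore computes the exact marginals of a probability measure,
although none was used to define it.

\subsubsection{Quantum and Vector Spins.}

Denote by $K_i \subseteq V_i^*$ the closed convex hull of the values of $\rho_i$.

\begin{corollary} \label{cor:quantum}
Take a bounded reversible law, and suppose that $K_i$ is compact
with a connected set of extreme points.
Then the maps $g_{\alpha i}$ are constant, and no $g_{\alpha j}$ depends on $x_i$.
\end{corollary}

\begin{proof}
Suppose that $F_i$ has an event $\chi$. Differentiating (\ref{eq:event}) shows that
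$dF_i(x + t\chi)$ runs through an open segment as $t$ runs through $\R$,
and that $\chi$ takes the values $0$ and $1$ at its endpoints.
So $K_i$ is the convex hull of its two non-empty faces $\{\chi = 0\}$ and $\{\chi = 1\}$,
and they disconnect its extreme points.
Hence there is no event, $V_i^\cl = \R$ and $E_i$ is a point. Now apply theorem \ref{thm:main}.
\end{proof}

This applies when $V_i$ is the space of hermitian matrices of some size $n \geq 2$
and $K_i$ is the set of density matrices, whichever entropy is used to define $\rho_i$.
It also applies when $K_i$ is a euclidean ball of dimension at least two.
It limits what may be asked of quantum versions of Belief Propagation\footnote{
    See \cite{LP} for such algorithms. The corollary only concerns additive messages.
    It says nothing about tensor networks, where messages are contracted.
}.

In the quantum case, boundedness is automatic if $F_i$ stays within a bounded distance of
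the largest eigenvalue $\lambda_{\max}$, and $F_\alpha(x)$ within a bounded distance of
$\sum_j \lambda_{\max}(x_j)$. This is what bounded entropies and interactions give.
Taking $x_i = 0$ and then $x_i = -g_{\alpha i}(x)$ in (\ref{eq:functor}) indeed shows that
both extreme eigenvalues of $g_{\alpha i}(x)$ are $\sum_{j \neq i} \lambda_{\max}(x_j) + O(1)$.

\subsubsection{Role of the Assumptions.}

Boundedness cannot be dropped.
Put the same free energy $F$ at both ends of an edge and let $g$ be the identity.
Then (\ref{eq:functor}) holds with $F_\alpha = F(x_i + x_j)$, whatever $F$ is.
The gaussian law on $\bar V_i = \R$, with $F(x) = x^2/2$ and $g(y) = Jy$,
is also reversible and has no event.
We do not classify unbounded laws.

The cavity property cannot be dropped either.
On a graph, take any free energies $F_i$ with bounded differentials,
and linear maps $J_{ij} : V_j^* \to V_i$ with $J_{ji} = J_{ij}^*$.
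The mean field equations $U_i = h_i + \sum_j J_{ij} p_j$ have bounded messages.
They do no work, since $\sum_i \croc{p_i}{dh_i}$ is the differential of
$\sum_i F_i(U_i) - \sum_{i < j} \croc{p_i}{J_{ij} p_j}$.
The message sent to $i$ however depends, through $p_j$, on what $i$ has sent.

\subsection{Larger Regions}

\subsubsection{Functorial Effective Energies.}

We now return to the coefficients of \cite{Peltre-19}.
Each variable has a given finite set $E_i$ of at least two states, and $\obs_\alpha = \R^{E_\alpha}$.
Let $|\Omega| \geq 2$, and let $X$ be a collection of subsets of $\Omega$,
closed under intersection and containing the empty set and the singletons.
We call a region inner if it is not maximal in $X$.
We assume that any two variables are joined by a chain of inner regions, each meeting the next.
This holds for the faces of a connected pure simplicial or cubical complex of dimension at least two.

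Put $V_\beta = \obs_\beta$ for inner regions.
On a maximal region $\alpha$, transport only changes the hamiltonian by a boundary observable,
so we put $V_\alpha = \sum_{\beta \subsetneq \alpha} \obs_\beta$.
An effective energy is a family of smooth maps $\Fh^{\beta\alpha} : V_\alpha \to V_\beta$,
for $\beta \subsetneq \alpha$, such that:
\[ \Fh^{\gamma\beta} \circ \Fh^{\beta\alpha} = \Fh^{\gamma\alpha}
\qquad \text{and} \qquad
\Fh^{\beta\alpha}(U + v) = \Fh^{\beta\alpha}(U) + v \quad \text{for } v \in V_\beta \]
We write $F_\alpha = \Fh^{\varnothing\alpha}$.

\subsubsection{Uniqueness.}

Functoriality is now available on the whole algebra of an inner region.
The first half of the next proof is accordingly a smooth variant
of the classical separability arguments \cite{Gorman,AM}.

\begin{thm} \label{thm:regions}
Let $X$ be as above. Suppose that for every non-empty inner region $\beta$,
the function $F_\beta$ is a free energy and the image of $dF_\beta$ is the set of
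strictly positive probabilities on $E_\beta$.
Then there are $T > 0$ and weights $\nu_\alpha \geq 0$ on $E_\alpha$,
strictly positive on inner regions, such that:
\[ \Fh^{\beta\alpha}(U) = T \ln \frac{\Sigma^{\beta\alpha}( \nu_\alpha \, \e^{U/T} )}{\nu_\beta} \]
\end{thm}

\begin{proof}
Let $\beta$ be an inner region with at least two variables, and let $i \in \beta$.
Differentiate $F_\beta(U + v) = F_i(\Fh^{i\beta}(U) + v)$ with respect to $U$ and let $v$ vary.
Every strictly positive convex combination of the forms $d\Fh^{i\beta}_s(U)$, for $s \in E_i$,
is then a probability, and so is each of these forms.
By additivity its marginal on $E_i$ is $\delta_s$.
Hence the component $\Fh^{i\beta}_s(U)$ only depends on the values of $U$ over $s$.

Put $p = dF_\beta(U)$, and $\kappa_{ab} = - \partial_a \partial_b F_\beta / (p_a p_b)$ for $a \neq b$ in $E_\beta$.
When $a_i \neq b_i$, the chain rule shows that $\kappa_{ab}$ depends on $a$ and $b$ only through $(a_i, b_i)$.
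As $\beta$ has at least two variables, all the $\kappa_{ab}$ are one function $\kappa(U)$.
For distinct $a, b, c$:
\[ - \partial_a \partial_b \partial_c F_\beta = p_a p_b \, \partial_c \kappa - 2 \kappa^2 p_a p_b p_c \]
By symmetry, $\partial_c \kappa / p_c$ does not depend on $c$.
Since $\kappa$ is invariant along constants, $\sum_c \partial_c \kappa = 0$ and $\kappa$ is constant.
We also have $\partial_a^2 F_\beta = \kappa \, p_a (1 - p_a)$, so $\kappa = 1/T$ is positive.
Integrating $T \partial_b \ln p_a = \delta_{ab} - p_b$ and summing over $a$ gives:
\begin{equation} \label{eq:lse}
\e^{F_\beta(U)/T} = \sum_a \nu_\beta(a) \, \e^{U(a)/T}
\end{equation}
The function $F_i(v) = F_\beta(v - \Fh^{i\beta}(0))$ has the same form, and it determines $T$.
By connectedness, (\ref{eq:lse}) holds on all inner regions with the same $T$.

Let $\alpha$ be maximal, and let $\beta$ range over its non-empty strict subregions.
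By additivity and (\ref{eq:lse}), the function $\exp(F_\alpha(\sum_\beta U_\beta)/T)$
is linear in each vector $\e^{U_\beta/T}$.
Its coefficients are non-negative and indexed by families $(a_\beta)$ of local configurations.
The function is unchanged when an observable of $\obs_i$ is moved from $U_\beta$ to $U_i$,
so a coefficient vanishes unless the family comes from a configuration of $\alpha$.
Hence (\ref{eq:lse}) also holds for $\alpha$.
It remains to compare the coefficients of $\e^{v/T}$ in
$\e^{F_\beta(\Fh^{\beta\alpha}(U) + v)/T} = \e^{F_\alpha(U + v)/T}$, and to put $\nu_\varnothing = 1$.
\end{proof}

In terms of the beliefs $q_\alpha = \nu_\alpha \, \e^{U_\alpha / T}$,
the flux $\Fh^{\beta\alpha}(U_\alpha) - U_\beta$ is $T \ln ( \Sigma^{\beta\alpha}(q_\alpha) / q_\beta )$.
This is the update rule of Generalised Belief Propagation for the messages $\e^{\varphi/T}$.

\end{document}
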